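# A Short Proof of the Excess Risk Bound for Personalized Federated Learning with Adversarial Clients

Claude

*Autonomous unpublished manuscript*

## Abstract

In personalized federated learning, a client trades the benefit of its peers' data against the risk that these data are dissimilar or corrupted. Allouah, El Mrini, Guerraoui, Gupta and Pinot (2024) quantify this trade-off by an excess risk bound for robust gradient descent on an interpolated loss. We give a short, self-contained proof of their theorem. The optimization error follows from one projection inequality. The generalization gap follows from one concentration step and a bound on weighted Rademacher sums, which we prove by revealing random coordinates. The only results we import are Sauer's lemma and McDiarmid's inequality. The proof also divides the adversarial term by ten and removes the logarithm from the complexity term.

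## 1 Introduction

Federated learning (FL) lets several clients train models together without pooling their data. Two obstacles limit what a client gains from it: its peers may hold different distributions, and some of them may lie.

**Personalization.** Client $j$ holds a set $S_j$ of $m$ points drawn i.i.d. from a distribution $\mathcal D_j$ on $\mathcal X\times\{0,1\}$, independently of the other clients. The hypothesis class is $\mathcal H=\{h_\theta:\mathcal X\to[0,1]\}$, with $\theta\in\Theta\subseteq\mathbb R^d$. The loss at $z=(x,y)$ is $\ell_\theta(z):=\ell(h_\theta(x),y)$, and it is differentiable in $\theta$. Write

$$\mathcal R_j(\theta):=\mathbb E_{z\sim\mathcal D_j}\,\ell_\theta(z),\qquad \mathcal L_j(\theta):=\frac1m\sum_{z\in S_j}\ell_\theta(z).$$

Client $i$ wants to compete with a minimizer $\theta_i^*$ of its own risk $\mathcal R_i$.

**Robustness.** Of the $n$ clients, $f<n/2$ may send arbitrary messages. The remaining $N:=n-f$ form an unknown set $\mathcal C$ of correct clients.

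### 1.1 Problem Setting

Let $\mathcal L_{\mathcal C}$ and $\mathcal R_{\mathcal C}$ be the averages of $\mathcal L_j$ and $\mathcal R_j$ over $j\in\mathcal C$. Fix $i\in\mathcal C$ and a collaboration level $\lambda\in[0,1]$, and set

$$\mathcal L_i^\lambda:=(1-\lambda)\mathcal L_i+\lambda\mathcal L_{\mathcal C},\qquad \mathcal R_i^\lambda:=(1-\lambda)\mathcal R_i+\lambda\mathcal R_{\mathcal C},\qquad \sigma_\lambda:=\sqrt{\frac{(1-\lambda+\lambda/N)^2}{m}+\frac{\lambda^2}{mN}}.$$

Client $i$ runs $T$ steps of robust gradient descent on $\mathcal L_i^\lambda$ and obtains $\theta_i^T$. With the assumptions and constants of Section 3, Theorem 1 of Allouah et al. (2024) states that, with probability at least $1-\delta$,

$$\mathcal R_i(\theta_i^T)-\mathcal R_i(\theta_i^*)\le\Big(1-\frac{\mu}{2L}\Big)^T\frac L\mu\mathcal L_0+\frac{5L\lambda^2\kappa G^2}{\mu^2}+2\lambda\Phi(\mathcal D_i,\mathcal D_{\mathcal C})+4\beta\sigma_\lambda,\tag{1}$$

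where $\beta:=\sqrt{p\log(em/p)}+\sqrt{\log(1/\delta)}$ and $p$ is the pseudo-dimension.

Two conventions are implicit in (1). First, $p$ is measured on the loss class $\{\ell_\theta\}$, as in the textbook bound that the original proof invokes. If each $\ell(\cdot,y)$ is monotone, the pseudo-dimension of the predictors $h_\theta$ may be used instead, and we cover both readings. Second, the expression $p\log(em/p)$ presupposes $m\ge p$. Appendix B.2 shows that (1) is false if either convention is dropped.

### 1.2 Contributions

We prove (1), in a stronger form, under the same assumptions.

- **Optimization.** The original proof expands a squared distance and estimates the resulting terms separately. We add the smoothness, strong convexity and projection inequalities, and no gradient norm appears. This gives the rate $1-\mu/(2L)$ directly. The original computation reaches $1-\eta\mu/2$, which equals $1-\mu/(4L)$ at the prescribed step size.
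- **Generalization.** A single one-sided supremum replaces the six-term decomposition and its two applications of a two-sided deviation bound.
- **No imported uniform convergence theorem.** The original proof obtains uniformity in $\theta$ from Theorem 11.8 of Mohri et al. (2018), which concerns equally weighted i.i.d. points. Here there are $mN$ points with unequal weights and laws, and counting patterns on them gives $\log(emN/p)$ instead of $\log(em/p)$. Proposition 1 supplies the missing step, without nets or packing bounds.

### 1.3 Paper Outline

Section 2 isolates the combinatorial estimate. Section 3 states the optimization and generalization bounds and the main theorem. Appendix A discusses related work, Appendix B collects definitions, and Appendix C contains the proofs.

## 2 Warm-up: Correlation with Random Signs

We first ask how well a set of sign vectors can fit pure noise when the coordinates carry unequal weights.

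**Proposition 1.** *Let $V\subseteq\{-1,1\}^M$ be nonempty with VC dimension at most $p$, where $p\ge1$. Let $\epsilon$ be uniform on $\{-1,1\}^M$. For every $w\in\mathbb R^M$,*

$$\mathbb E\max_{v\in V}\sum_{a=1}^M w_a\epsilon_av_a\le4\sqrt p\,\|w\|.$$

**Tightness of the bound.** For $V=\{-1,1\}^p$ and equal weights, the left-hand side is $\sqrt p\,\|w\|$. Only the constant can be improved.

**Interpretation.** Reveal the coordinates of the maximizer at random. One learns about $\epsilon$ only as fast as the revealed signs gain entropy. Once they gain little entropy, the maximizer is almost known. By Sauer's lemma, this happens after a number of steps of order $p$, whatever the value of $M$.

We will take $M=mN$. If $N\le(em/p)^7$, and in particular for up to a thousand correct clients, the usual counting bound $\sqrt{2p\log(eM/p)}\,\|w\|$ already suffices for (1). Proposition 1 is what makes the result hold for all $N$.

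## 3 Binary Classification with Adversaries

We use the four assumptions of Allouah et al. (2024).

**Assumption 1** (Smoothness, strong convexity). There are $0<\mu\le L$ such that, for all $j\in\mathcal C$ and $\theta,\theta'\in\Theta$,

$$\frac\mu2\|\theta-\theta'\|^2\le\mathcal L_j(\theta)-\mathcal L_j(\theta')-\langle\nabla\mathcal L_j(\theta'),\theta-\theta'\rangle\le\frac L2\|\theta-\theta'\|^2.$$

**Assumption 2** (Bounded heterogeneity). On $\Theta$, we have $\frac1N\sum_{j\in\mathcal C}\|\nabla\mathcal L_j-\nabla\mathcal L_{\mathcal C}\|^2\le G^2$.

**Assumption 3.** The set $\Theta$ is compact and convex, and its interior contains the minimizer $\hat\theta$ of $\mathcal L_i^\lambda$.

**Assumption 4.** The loss takes values in $[0,1]$.

Throughout, $p\ge1$ is any upper bound on the pseudo-dimension of $\{\ell_\theta\}$.

### 3.1 Algorithm & Optimization Error

An aggregation rule $F$ is *$(f,\kappa)$-robust* (Allouah et al., 2023) if, for all $g_1,\dots,g_n\in\mathbb R^d$ and every set $U$ of $N$ indices,

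$$\|F(g_1,\dots,g_n)-\bar g_U\|^2\le\frac\kappa N\sum_{j\in U}\|g_j-\bar g_U\|^2,\qquad\text{where }\ \bar g_U:=\frac1N\sum_{j\in U}g_j.$$

**Algorithm 1** (Allouah et al., 2024). Start from $\theta_i^0\in\Theta$. At step $t\ge1$, client $i$ broadcasts $\theta_i^{t-1}$ and collects $g_1,\dots,g_n$. Here $g_j=\nabla\mathcal L_j(\theta_i^{t-1})$ for $j\in\mathcal C$, and the other vectors are arbitrary. With $\Pi_\Theta$ the Euclidean projection, the client sets

$$\theta_i^t=\Pi_\Theta\Big(\theta_i^{t-1}-\eta\big((1-\lambda)g_i+\lambda F(g_1,\dots,g_n)\big)\Big).$$

**Lemma 1.** *Under Assumptions 1–3, run Algorithm 1 with $\eta=\frac1{2L}$ and an $(f,\kappa)$-robust rule. Put $\mathcal L_0:=\mathcal L_i^\lambda(\theta_i^0)-\mathcal L_i^\lambda(\hat\theta)$. For every $T\ge1$,*

$$\mathcal L_i^\lambda(\theta_i^T)-\mathcal L_i^\lambda(\hat\theta)\le\Big(1-\frac\mu{2L}\Big)^T\frac L\mu\mathcal L_0+\frac{L\lambda^2\kappa G^2}{2\mu^2}.$$

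### 3.2 Generalization Gap & Excess Risk

We only need to compare each parameter with $\theta_i^*$, and only in one direction.

**Lemma 2.** *Under Assumption 4, for any $\delta\in(0,1)$, with probability at least $1-\delta$, every $\theta\in\Theta$ satisfies*

$$\mathcal R_i^\lambda(\theta)-\mathcal R_i^\lambda(\theta_i^*)\le\mathcal L_i^\lambda(\theta)-\mathcal L_i^\lambda(\theta_i^*)+\Big(4\sqrt p+\sqrt{2\log(1/\delta)}\Big)\sigma_\lambda.$$

To return to the local risk, let $\Phi$ be any discrepancy such that

$$|\mathcal R_i(\theta)-\mathcal R_{\mathcal C}(\theta)|\le\Phi(\mathcal D_i,\mathcal D_{\mathcal C})\quad\text{for all }\theta\in\Theta.\tag{2}$$

**Theorem 1.** *Under Assumptions 1–4 and (2), run Algorithm 1 with $\eta=\frac1{2L}$ and an $(f,\kappa)$-robust rule. For any $\delta\in(0,1)$, with probability at least $1-\delta$, for all $T\ge1$,*

$$\mathcal R_i(\theta_i^T)-\mathcal R_i(\theta_i^*)\le\Big(1-\frac\mu{2L}\Big)^T\frac L\mu\mathcal L_0+\frac{L\lambda^2\kappa G^2}{2\mu^2}+2\lambda\Phi(\mathcal D_i,\mathcal D_{\mathcal C})+\Big(4\sqrt p+\sqrt{2\log(1/\delta)}\Big)\sigma_\lambda.$$

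*In particular, (1) holds for all $m\ge p$.*

**Interpretation.** The adversaries enter only through Lemma 1, which is deterministic. The event in Lemma 2 depends only on the correct clients' data. The guarantee therefore holds simultaneously for all attacks, including those that know these data. The displayed bound also remains valid for $m<p$.

## 4 Conclusion & Future Work

The excess risk bound for interpolated personalization reduces to a projection inequality, a concentration step and Proposition 1. Since Lemma 2 uses neither convexity nor the algorithm, any method that approximately minimizes $\mathcal L_i^\lambda$ inherits a bound of the same form. We leave open the best constant in Proposition 1.

## A Related Work

**Personalization and robustness.** The setting, the algorithm and inequality (1) are due to Allouah et al. (2024), who build on Blitzer et al. (2007). We know of no other proof of (1). Boudou et al. (2025) study the generalization of robust distributed learning through stability, which yields bounds of a different form. Lemma 1 uses the standard three-point argument for proximal gradient methods (Beck and Teboulle, 2009). Inexact gradients are treated by Schmidt et al. (2011). Lemma 2 uses symmetrization and McDiarmid's inequality, as Konstantinov and Lampert (2019) do for weighted sources.

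**Rademacher sums over VC classes.** Up to its constant, Proposition 1 is classical. It follows from chaining and the covering bounds of Dudley (1978) or Haussler (1995); see Chaudhuri et al. (2025) for weighted sums. We need the constant $4$ to recover (1) as stated.

The closest argument to ours is that of Khribch and Chérief-Abdellatif (2026). They pair the increments of two posterior means and apply a weighted Cauchy–Schwarz inequality, for observations in Gaussian noise. Our proof has the same structure, but observes random coordinates, so that Sauer's lemma controls the information directly. Studying conditional variances given random coordinates is an idea from Haussler (1995). The first estimate in (4) below is the level-one inequality of Boolean analysis, and also a case of the bound of Xu and Raginsky (2017). Related forms of chaining appear in Asadi et al. (2018) and Zou (2026).

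## B Definitions

### B.1 Dimensions & Standard Tools

The *VC dimension* of $V\subseteq\{-1,1\}^M$ is the largest number of coordinates on which $V$ shows every sign pattern. The *pseudo-dimension* of a class of real functions is the largest $k$ for which there are points $z_a$ and thresholds $\tau_a$ such that $(\mathbf 1\{g(z_a)>\tau_a\})_{a\le k}$ takes all $2^k$ values as $g$ ranges over the class. Logarithms and entropies are in base $e$.

**Sauer's lemma** (Sauer, 1972). If $V$ has VC dimension at most $p$ and $r\ge p\ge1$ is real, then $V$ shows at most $(er/p)^p$ patterns on any set of at most $r$ coordinates.

**McDiarmid's inequality** (McDiarmid, 1989). Let $Z$ be a function of independent variables that changes by at most $c_a$ when only the $a$-th variable changes. Then $Z\le\mathbb EZ+\sqrt{\frac12\log(1/\delta)\sum_ac_a^2}$ with probability at least $1-\delta$.

### B.2 The Conventions in (1)

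Suppose each $\ell(\cdot,y)$ is monotone. On any finite set of parameters, a condition $\ell_\theta(x,y)>\tau$ is then equivalent to a condition $h_\theta(x)>\tau'$ or to its negation. Hence $\mathrm{Pdim}(\{\ell_\theta\})\le\mathrm{Pdim}(\mathcal H)$, and Theorem 1 applies with $p=\mathrm{Pdim}(\mathcal H)$.

The following example shows that both conventions are needed. It plays no role in the proofs. Take $n=1$, $f=0$, $\lambda=0$, $\delta=1/e$, $m\ge5$ and $d=\lfloor em\rfloor$. Let $x$ be uniform on $\mathcal X=\{1,\dots,d\}$, let $y=0$, and set

$$\Theta=[-1,1]^d,\qquad h_\theta(x)=\frac13\Big(\big(\theta_x-\tfrac12\big)^2+\frac{\|\theta\|^2}{2d}\Big),\qquad\ell(h,y)=|h-y|.$$

Assumptions 1–4 hold for every sample. Both pseudo-dimensions equal $d$, as witnessed by $\theta\in\{-1,\frac12\}^d$. The iterates converge to $\hat\theta$, which vanishes at every unseen $x$ and so has risk at least $(1-m/d)/12\ge1/20$. The vector $(\frac12,\dots,\frac12)$ has risk $1/24$. The limiting excess risk is thus at least $1/120$.

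*The condition $m\ge p$.* Here $d\log(em/d)\le em-d<1$. As $T\to\infty$, inequality (1) with $p=d$ would bound the excess risk by $8/\sqrt m$, which is false for large $m$.

*The loss class.* Take a Borel injection $b:\Theta\to[0,1)$ and put $\tilde h_\theta(x)=(x-1+b(\theta))/d$. This value determines $(x,\theta)$, so a non-monotone loss can reproduce the same functions $\ell_\theta$. The class $\{\tilde h_\theta\}$ is totally ordered and has pseudo-dimension $1$. Inequality (1) with $p=1$ is again false for large $m$.

## C Proofs

### C.1 Proof of Proposition 1

By scaling, assume $\|w\|=1$. Let $v=v(\epsilon)$ be a maximizer and put $u:=(w_av_a)_a$. We must bound $\mathbb E\langle\epsilon,u\rangle$.

Draw i.i.d. indices $I_1,I_2,\dots$ with $\mathbb P(I_k=a)=w_a^2$, independently of $\epsilon$. Given the indices, the values of $v_{I_1},\dots,v_{I_k}$ partition the cube of possible $\epsilon$ into cells. Let $\mathbb E_k$ denote averaging over the cell of $\epsilon$. Let $H_k$ be the entropy of this partition, averaged over the indices. Then $H_0=0$, and Sauer's lemma gives

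$$H_k\le p\log(er/p)\quad\text{for all }r\ge\max(k,p).\tag{3}$$

**Two entropy estimates.** We claim that

$$A_k:=\mathbb E\|\mathbb E_k\epsilon\|^2\le2H_k,\qquad B_k:=\mathbb E\|u-\mathbb E_ku\|^2\le2(H_{k+1}-H_k).\tag{4}$$

For the first, let $x$ be the mean of $\epsilon$ on a cell $C$. By Jensen's inequality,

$$\mathbb P(C)\,e^{\|x\|^2}\le\mathbb E\,e^{\langle x,\epsilon\rangle}=\prod_a\cosh x_a\le e^{\|x\|^2/2}.$$

So $\|x\|^2\le2\log(1/\mathbb P(C))$, and we average over cells and indices.

For the second, the law of $I_{k+1}$ gives $B_k=\mathbb E(v_{I_{k+1}}-\mathbb E_kv_{I_{k+1}})^2$, the mean conditional variance of the next revealed sign. Its mean conditional entropy is $H_{k+1}-H_k$. A sign with probabilities $q$ and $1-q$ has variance $4q(1-q)$. Its entropy is at least $2q(1-q)$, because $\log(1/q)\ge1-q$. This proves (4).

**Summing over the steps.** Every coordinate with $w_a\ne0$ is almost surely revealed, so $B_k\to0$. Also $B_0\le1$ and $\mathbb E_0\epsilon=0$. Put $s_k:=\sqrt{18p+k}$. Orthogonality of martingale increments and the Cauchy–Schwarz inequality give

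$$\mathbb E\langle\epsilon,u\rangle=\sum_{k\ge0}\mathbb E\big\langle\mathbb E_{k+1}\epsilon-\mathbb E_k\epsilon,\ \mathbb E_{k+1}u-\mathbb E_ku\big\rangle\le\Big(\sum_{k\ge0}\frac{A_{k+1}-A_k}{s_k}\Big)^{1/2}\Big(\sum_{k\ge0}s_k(B_k-B_{k+1})\Big)^{1/2}.$$

We bound both factors by summation by parts, which here only rearranges nonnegative terms. First, by (3) with $r=s^2$,

$$Q:=\sum_{k\ge0}\frac{H_{k+1}-H_k}{s_k}=\sum_{k\ge0}H_{k+1}\Big(\frac1{s_k}-\frac1{s_{k+1}}\Big)\le\int_{s_0}^\infty\frac{p\log(es^2/p)}{s^2}\,ds=\frac{(3+\log18)\,p}{s_0}\le\frac{6p}{s_0}.$$

Next, by (4) and $0\le s_{k+1}-s_k\le1/(2s_k)$,

$$\sum_{k\ge0}\frac{A_{k+1}-A_k}{s_k}=\sum_{k\ge0}A_{k+1}\Big(\frac1{s_k}-\frac1{s_{k+1}}\Big)\le2Q,$$

$$\sum_{k\ge0}s_k(B_k-B_{k+1})\le\sum_{k\ge0}s_{k+1}(B_k-B_{k+1})=s_0B_0+\sum_{k\ge0}(s_{k+1}-s_k)B_k\le s_0+Q.$$

Therefore $\mathbb E\langle\epsilon,u\rangle\le\sqrt{2Qs_0+2Q^2}\le\sqrt{12p+4p}=4\sqrt p$. ∎

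### C.2 Proof of Lemma 1

Write $J:=\mathcal L_i^\lambda-\mathcal L_i^\lambda(\hat\theta)$. It satisfies the inequalities of Assumption 1, and $\nabla J(\hat\theta)=0$. Hence

$$\frac\mu2\|\theta-\hat\theta\|^2\le J(\theta)\le\frac L2\|\theta-\hat\theta\|^2\quad\text{on }\Theta.\tag{5}$$

A step of the algorithm has the form $\theta^+=\Pi_\Theta\big(\theta-\frac1{2L}(\nabla J(\theta)+\xi)\big)$. Robustness with $U=\mathcal C$ and Assumption 2 give $\|\xi\|^2\le\lambda^2\kappa G^2$. Put $r=\|\theta-\hat\theta\|$ and $r_+=\|\theta^+-\hat\theta\|$. Smoothness between $\theta$ and $\theta^+$, and strong convexity between $\theta$ and $\hat\theta$, give

$$J(\theta^+)\le\langle\nabla J(\theta),\theta^+-\hat\theta\rangle+\frac L2\|\theta^+-\theta\|^2-\frac\mu2r^2.$$

The optimality condition of the projection gives

$$\langle\nabla J(\theta)+\xi,\theta^+-\hat\theta\rangle\le2L\langle\theta-\theta^+,\theta^+-\hat\theta\rangle=L\big(r^2-r_+^2-\|\theta^+-\theta\|^2\big).$$

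Adding the two and using (5),

$$Lr_+^2\le\Big(L-\frac\mu2\Big)r^2+\|\xi\|r_+-\frac\mu2r_+^2\le\Big(1-\frac\mu{2L}\Big)Lr^2+\frac{\lambda^2\kappa G^2}{2\mu}.$$

Iterating yields $\|\theta_i^T-\hat\theta\|^2\le(1-\frac\mu{2L})^T\|\theta_i^0-\hat\theta\|^2+\lambda^2\kappa G^2/\mu^2$. Apply (5) at $\theta_i^T$ and at $\theta_i^0$. ∎

### C.3 Proof of Lemma 2

List the correct clients' points as $z_1,\dots,z_{mN}$. Then $\mathcal L_i^\lambda(\theta)=\sum_aw_a\ell_\theta(z_a)$, where $w_a=(1-\lambda+\lambda/N)/m$ on $S_i$ and $w_a=\lambda/(mN)$ elsewhere. Thus $\|w\|\le\sigma_\lambda$. Put

$$D:=\mathcal R_i^\lambda-\mathcal L_i^\lambda,\qquad Z:=\sup_\theta D(\theta)-D(\theta_i^*).$$

By continuity we may restrict $\theta$ to a countable dense set, so all suprema are measurable.

Let $(z_a')$ be an independent copy of the sample, and let $\epsilon_a$ be independent uniform signs. We have $\mathbb ED(\theta_i^*)=0$, and exchanging $z_a$ with $z_a'$ preserves the joint law. Hence

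$$\mathbb EZ\le\mathbb E\sup_\theta\sum_aw_a\epsilon_a\big(\ell_\theta(z_a')-\ell_\theta(z_a)\big)\le2\,\mathbb E\sup_\theta\sum_aw_a\epsilon_a\ell_\theta(z_a).$$

Let $v_a^\tau(\theta)$ be $1$ if $\ell_\theta(z_a)>\tau$ and $-1$ otherwise, so that $2\ell_\theta(z_a)=1+\int_0^1v_a^\tau(\theta)\,d\tau$. For a fixed sample and a fixed $\tau$, the vectors $v^\tau(\theta)$ form a set of VC dimension at most $p$. Since $\mathbb E\epsilon_a=0$, Proposition 1 gives

$$\mathbb EZ\le\int_0^1\mathbb E\sup_\theta\sum_aw_a\epsilon_av_a^\tau(\theta)\,d\tau\le4\sqrt p\,\sigma_\lambda.$$

Changing $z_a$ changes $Z$ by at most $2w_a$. By McDiarmid's inequality, $Z\le\mathbb EZ+\sqrt{2\log(1/\delta)}\,\sigma_\lambda$ with probability at least $1-\delta$. ∎

### C.4 Proof of Theorem 1

By (2), $|\mathcal R_i-\mathcal R_i^\lambda|\le\lambda\Phi(\mathcal D_i,\mathcal D_{\mathcal C})$ on $\Theta$. Also $\mathcal L_i^\lambda(\theta_i^*)\ge\mathcal L_i^\lambda(\hat\theta)$. On the event of Lemma 2, every $\theta\in\Theta$ therefore satisfies

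$$\mathcal R_i(\theta)-\mathcal R_i(\theta_i^*)\le\mathcal L_i^\lambda(\theta)-\mathcal L_i^\lambda(\hat\theta)+2\lambda\Phi(\mathcal D_i,\mathcal D_{\mathcal C})+\Big(4\sqrt p+\sqrt{2\log(1/\delta)}\Big)\sigma_\lambda.$$

Take $\theta=\theta_i^T$ and apply Lemma 1. If $m\ge p$, then $\log(em/p)\ge1$, so $4\sqrt p+\sqrt{2\log(1/\delta)}\le4\beta$ and (1) follows. ∎
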